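# Average Variability of Metric Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Temporal Logic (MTL) is undecidable over dense time, but becomes decidable once the number of events in every time window is bounded. We bound only the long-run *average* number of events per time unit, which allows bursts of any size and length. We consider future-time MTL with integer constants, both for satisfiability and for controller synthesis against an environment of bounded variability.

We first prove that whatever can be achieved at a finite average rate can be achieved with bounded variability, and at the optimal rate, which is always rational. We then ask whether a given rate suffices. Under the continuous semantics, with behaviors allowed to fall silent, this is decidable for invariants $\Box\psi$ in which all intervals of $\psi$ are bounded, possibly punctual. With binary constants, it is 2NEXPTIME-complete for satisfiability and 2EXPSPACE-complete for synthesis. One additional initial or recurrence condition makes both problems $\Sigma^0_1$-complete. Under the pointwise semantics, satisfiability over infinite words at a given rate is decidable for all formulas.

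## 1 The Benefits of Averaging Variability

A river that is three feet deep on average may still be impossible to wade. Real-time logics invite the same caution about averages, because a single long burst of events can encode any halting computation. The usual way to recover decidability is therefore to bound the peaks. A behavior has *variability bounded by $v/V$* if no window of length $V$ holds more than $v$ events, and MTL satisfiability over such behaviors is EXPSPACE-complete [13].

Furia and Spoletini [14] asked when this assumption can be made without loss of generality. They considered formulas all of whose models have bounded variability, and showed that recognizing them is undecidable over dense time. They suggested that the finite speed of physical systems might justify the assumption instead.

Often, however, the only available limit is a limit on average. Take a behavior with an event at every integer, and $n$ further events just after time $n^3$ for each $n$. It has one event per time unit in the long run, yet its variability is unbounded. A Poisson stream likewise has, almost surely, a finite rate and unbounded variability. Similarly, a controller may have a long-run budget of messages with no restriction on how it groups them.

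This paper shows that an average bound is enough in several settings. We treat satisfiability together with *realizability*, where a controller must enforce a formula against an environment of known bounded variability. The controller has no prior bound on its clocks, memory, precision, or variability.

Section 5 gives a condition under which bounded variability loses nothing, for every formula. If a controller can win while keeping a finite rate on each play, then a controller of bounded variability can win too. It can even attain the least possible rate, and that rate is rational.

Sections 6 and 7 study whether a *given* rate suffices. The results are as follows, with numbers in binary. In the first two rows, behaviors may have finitely many events.

| Formulas and semantics | Satisfiability | Realizability |
|---|---|---|
| $\Box\psi$ with $\psi$ bounded, continuous | 2NEXPTIME-complete | 2EXPSPACE-complete |
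| all formulas, continuous | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| all formulas, pointwise, infinite words | decidable | not studied here |

Without the rate bound, the problems in the first and last rows are undecidable. The bursts that the bound permits can be unavoidable: some invariants are satisfiable with two events per time unit on average, although all their models have doubly exponential peaks.

### 1.1 Related Work

Undecidability of dense-time MTL goes back to Alur and Henzinger [2]. Under the pointwise semantics, Ouaknine and Worrell proved satisfiability undecidable over infinite words [22] and decidable over finite words [23]. Section 7 uses the latter result as a subroutine.

The closest positive results assume a bound on peaks. They are due to Wilke [24] for timed automata, to Furia and Rossi [13] for MTL, and to Maler, Nickovic, and Pnueli [20] for synthesis from bounded-response properties. Bounding the time domain also restores decidability, for verification [21] and for synthesis [17]. Words of a given rate need not satisfy either restriction.

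Real-time synthesis is decidable in several settings when the controller's clocks and constants are fixed in advance [4, 11]. Without such limits it is undecidable even for weak specification languages [6, 19]. Optimal long-run costs have been computed for timed automata [5], but general MTL formulas do not translate into timed automata. We know of no earlier decision procedure for punctual MTL under a bound on the average rate alone.

Several ingredients of the proofs are borrowed. Shapes are a form of region equivalence [1], and Lemma 1 is a simple relative of the separation of bounded from unbounded operators in [16]. Exploiting the fact that only finitely many states are cheap recalls near-monotone costs in Markov control [3]. König's and Dickson's lemmas are combined in a similar way for energy games in [9], and our certificates are energy progress measures in the sense of [7].

## 2 Timed Words and Average Variability

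Fix a finite set $\mathcal P$ of propositions. An *event* is a pair $(\sigma,t)$ with $\emptyset\ne\sigma\subseteq\mathcal P$ and real $t>0$. A *timed word* is a finite or infinite sequence of events with strictly increasing timestamps, only finitely many of which lie in any bounded interval. A finite word describes a behavior over the whole time axis that eventually falls silent.

For integers $v\ge0$ and $V\ge1$, a set of events has *variability bounded by $v/V$* if every closed interval of length $V$ contains at most $v$ of them.

The propositions are divided into *inputs* and *outputs*. An event is an input event if it contains an input, and an output event if it contains an output. It may be both. Let $N_\omega(T)$ count the output events of $\omega$ in $(0,T]$. The *average variability*, or *rate*, of $\omega$ is
$$\limsup_{T\to\infty}\frac{N_\omega(T)}{T}.$$
Since $N_\omega$ is monotone, the value is the same if $T$ ranges over the multiples of any fixed positive number. When there are no inputs, all events count.

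## 3 MTL: Satisfiability and Realizability

**Syntax.** Formulas are generated by
$$\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathsf U_J\,\phi ,$$
where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. As usual, $\Diamond_J\phi=\top\,\mathsf U_J\,\phi$ and $\Box_J\phi=\neg\Diamond_J\neg\phi$. We omit $J=(0,\infty)$ and call the operator *untimed*. A formula is *bounded* if all its intervals are bounded. An *invariant* is a formula $\Box\psi$ with $\psi$ bounded.

**Semantics.** We use the continuous semantics until Section 7. A proposition $p$ holds at a real instant $t$ if an event at $t$ contains $p$. The formula $\phi_1\mathsf U_J\phi_2$ holds at $t$ if, for some $u>t$ with $u-t\in J$, $\phi_2$ holds at $u$ and $\phi_1$ holds throughout $(t,u)$. A word satisfies $\phi$ if $\phi$ holds at $0$.

For $c\ge1$ we have
$$\phi_1\mathsf U_{>c}\phi_2\equiv\Box_{(0,c]}\phi_1\wedge\Diamond_{=c}(\phi_1\mathsf U\phi_2),\qquad 
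\phi_1\mathsf U_{\ge c}\phi_2\equiv(\phi_1\mathsf U_{=c}\phi_2)\vee(\phi_1\mathsf U_{>c}\phi_2).$$
We may thus assume that every until is bounded or untimed. The *horizon* $h(\phi)$ is the largest sum of finite right endpoints along a branch of the syntax tree.

**Realizability.** Given $\phi$, $v$, and $V$, two players build a word in rounds. The *controller* announces the time and the outputs of its next event, or announces that it intends none. The *environment* has three options:

- accept the announcement;
- add inputs to the announced event;
- replace it by an earlier event containing only inputs, at any future time if no event was announced.

Timestamps must increase strictly, and the input events must have variability bounded by $v/V$. The play ends if an announcement of no event is accepted.

A *strategy* is an arbitrary function from histories to announcements. It is *winning* if each of its plays has finitely many events in every bounded interval and satisfies $\phi$. It *wins at rate $r$* if, in addition, each play has rate at most $r$. We write $\rho$ for the infimum of such $r$, with $\inf\emptyset=\infty$. Without inputs, a winning strategy amounts to a model of $\phi$, and we take $v=0$ and $V=1$.

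We study two problems, where $r\ge0$ is rational and all numbers are in binary.

- $\mathit{AV}_{\rm sat}$: given $\phi$ without inputs and $r$, does $\phi$ have a model of rate at most $r$?
- $\mathit{AV}_{\rm real}$: given $\phi,v,V,r$, does some strategy win at rate $r$?

**Games on graphs.** We use three known facts about turn-based games. A parity condition requires the least priority seen infinitely often to be even. Mean cost is the limit superior of the average cost per edge.

- **(G1)** Rabin games on countable graphs are determined. If the player with the Rabin condition wins, it has a positional winning strategy [18, 25].
- **(G2)** If a player can keep the mean cost at most $0$ on a finite graph, it can do so with a positional strategy [12].
- **(G3)** On a finite graph with integer costs, consider the infimum of the mean costs that a player can guarantee while satisfying a parity condition. It is computable. If finite, it is rational and some strategy attains it [10].

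## 4 Block Games

Fix $\phi,v,V$ and let $H=\max(h(\phi),V)$. *Block $n$* of a word is its part in $((n-1)H,nH]$. Block $0$ is empty.

A *retiming* is an increasing bijection $f$ of the reals with $f(0)=0$ and $f(t+1)=f(t)+1$. Retimings preserve all comparisons between time differences and integers. They therefore preserve MTL formulas and variability bounds.

The *shape* of a block, or of a pair of consecutive blocks, is its class under retimings and translations by multiples of $H$. It records the labels, the integer parts of the timestamps, and the order of their fractional parts among themselves and relative to $0$. The number of shapes of blocks with at most $m$ events is at most
$$\bigl(1+2^{|\mathcal P|}H(m+1)\bigr)^m. \tag{1}$$

### 4.1 MTL and Blocks

**Lemma 1.** *One can construct a computable coloring of the shapes of pairs of blocks by finitely many colors, and a deterministic parity automaton $\mathcal D$, with the following property. A word satisfies $\phi$ iff $\mathcal D$ accepts the sequence of colors of its block pairs $(0,1),(1,2),\dots$*

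*If $\psi$ is bounded and $h(\psi)\le H$, the shape of a pair determines whether $\psi$ holds throughout its first block. This can be checked in time polynomial in $|\psi|$, $H$, and the number of events.*

*Proof.* For each integer $k\ge -H$, guess the set $G_k$ of untimed until subformulas that hold at $k$. From these guesses, evaluate all subformulas bottom-up. Boolean operators and bounded untils are evaluated by their definitions. Declare an untimed $\chi=\phi_1\mathsf U\phi_2$ true at $t\in(k,k+1]$ iff

$(*)$ it has a witness in $(t,k+1]$, or $\phi_1$ holds throughout $(t,k+1]$ and $\chi\in G_{k+1}$.

By induction, the values of a subformula $\theta$ on $(k,k+1]$ depend only on the events and guesses in $(k,k+1+h(\theta)]$. Hence the values on block $n$ depend only on blocks $n$ and $n+1$ and the guesses in them.

Cut these two blocks at every instant whose fractional part is $0$ or that of one of their events. By invariance under retimings, each computed truth set is a union of the resulting points and open intervals. It can be computed in polynomial time on a representative with equally spaced fractional parts. A bounded formula needs no guesses, which proves the second claim.

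For each untimed $\chi=\phi_1\mathsf U\phi_2$, impose two conditions on the guesses:

1. $\chi\in G_k$ iff $(*)$ holds with $t=k$.
2. For infinitely many $k$, either $\chi\notin G_k$ or $\phi_2$ holds somewhere in $(k,k+1]$.

The correct guesses satisfy both conditions. Conversely, suppose both hold and, inductively, that $\phi_1$ and $\phi_2$ are evaluated correctly. If $\chi$ holds at $k$, condition 1 gives $\chi\in G_k$ by backward induction from a witness. Now let $\chi\in G_k$. Either there is a witness in $(k,k+1]$, or $\phi_1\wedge\neg\phi_2$ holds throughout that interval and $\chi\in G_{k+1}$. By condition 2 the second case cannot repeat forever, so $\chi$ holds at $k$.

The color of a pair is a finite table. For each choice of guesses at its $2H+1$ integer points, the table gives the outcomes of the above tests in the first block, and the value of $\phi$ at that block's right endpoint. A generalized Büchi automaton reading the colors can make the guesses, check both conditions, and check $\phi$ at $0$. Determinizing it gives $\mathcal D$. ∎

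### 4.2 The Arena

While block $n+1$ is being played, a *stop* is an instant whose fractional part is $0$, or is that of an event already played in block $n$ or $n+1$.

Let the controller reveal its announcements one stop at a time. In each step it proposes an output event strictly before the next stop, an output event at that stop, or silence up to and including that stop. The environment may intervene at any time up to that of the proposal.

This does not change the sets of words that strategies can produce. An announcement can be revealed in steps, and a stepwise strategy yields an announcement when run against a silent environment. Finitely many events create only finitely many stops in a block. So a stepwise play has finitely many events in each bounded interval iff it completes infinitely many blocks.

A *position* records the state of $\mathcal D$ and the joint shape of block $n$, the played part of block $n+1$, the current instant, and any pending proposal. When block $n+1$ is complete, $\mathcal D$ reads the color of the pair and block $n$ is forgotten. We call the resulting position a *state*. It consists of a block shape and a state of $\mathcal D$.

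The recorded parts of two histories with the same position are related by a retiming, up to translation. The retiming carries legal steps to legal steps with the same resulting positions. For the environment's steps this uses $V\le H$. Moreover, the exact time of an event strictly before the next stop does not affect the position reached.

The positions therefore form a countable, computable, *finitely branching* graph, the *arena*. Strategies transfer between the timed game and the arena in both directions, preserving the colors and the number of output events in each block.

Give each state its priority in $\mathcal D$, and give all other positions a larger odd priority. By Lemma 1, a strategy is winning iff all its plays satisfy this parity condition.

### 4.3 Sparse States and Plans

Let $R\ge1$ be an integer. A block is *$R$-sparse* if it has at most $2RH$ output events, and a state is $R$-sparse if its block is. We omit $R$ when it is understood.

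A block has at most $vH$ input events, so there are finitely many sparse states. The initial state is sparse. A winning play of rate below $R$ visits sparse states infinitely often, since otherwise its rate would be at least $2R$.

A *plan* is a finite tree of arena paths starting at a sparse state. It prescribes one move at each controller position and includes every reply of the environment. Each branch ends at its first return to a sparse state.

A branch has an *end state*, a *least priority*, a *cost* $c$ counting its output events, and a *duration* $d$, which is a positive multiple of $H$. All the blocks that it adds, except the last, are non-sparse. Hence
$$c-Rd\ge -RH. \tag{2}$$

**Lemma 2.** *For each $R$ there is a finite set $\mathcal M_R$ of plans with the following property. If a winning strategy visits $R$-sparse states infinitely often on every play, then some winning strategy is composed entirely of plans from $\mathcal M_R$. If the former wins at rate $r<R$, so does the latter.*

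*Proof.* For branches $\lambda,\lambda'$, write $\lambda\preceq\lambda'$ if they have the same end state and least priority, and
$$c\le c',\qquad c-Rd\le c'-Rd'.$$
Taking convex combinations gives
$$c-xd\le c'-xd'\quad\text{for every }x\in[0,R]. \tag{3}$$
The two quantities compared are integers, and are bounded below by $0$ and by (2). By Dickson's lemma, $\preceq$ is a well-quasi-order.

For plans, write $\pi\preceq\pi'$ if they have the same root and every branch of $\pi$ is below some branch of $\pi'$. The finite subsets of a well-quasi-order are well-quasi-ordered in this way, by Higman's lemma [15]. So there is a finite set $\mathcal M_R$ of plans such that every plan is above one of its members.

Let $f$ be the given strategy, and take a history of $f$ ending in a sparse state. The continuations allowed by $f$ up to the next sparse state form a finitely branching tree with no infinite branch. By König's lemma, this tree is a plan.

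The new strategy $g$ maintains a virtual history of $f$ that ends in the current state. If $f$ would next follow $\pi'$, then $g$ follows some $\pi\in\mathcal M_R$ with $\pi\preceq\pi'$. When a branch $\lambda$ of $\pi$ has been played, $g$ extends the virtual history by a branch $\lambda'\succeq\lambda$ of $\pi'$.

The actual and virtual plays have the same sequence of least priorities, so $g$ is winning. Suppose $f$ wins at rate $r$, and let $r<x\le R$. For all large $n$, the first $n$ virtual branches satisfy $\sum_{i\le n}(c'_i-xd'_i)\le0$. By (3), so do the first $n$ actual branches. Branches in $\mathcal M_R$ have bounded cost, so the actual play has rate at most $x$. Now let $x$ decrease to $r$. ∎

## 5 Bounded Variability Without Loss of Generality

The hypothesis of the next theorem does not require a common bound on the rates of different plays.

**Theorem 3.** *Let $\phi$ be any MTL formula, and let the environment have variability bounded by $v/V$. Suppose that some winning strategy has finite rate on each of its plays. Then $\rho$ is finite and rational. Moreover, there are an integer $w$ and a strategy that wins at rate $\rho$, all of whose plays have variability bounded by $w/1$.*

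*In particular, a formula without inputs that has a model of finite rate has a model of least rate. That rate is rational, and the model can be chosen with bounded variability.*

We first make the sparseness threshold uniform over plays.

**Lemma 4.** *Under the hypothesis of Theorem 3, there are $R$ and a winning strategy that visits $R$-sparse states infinitely often on every play.*

*Proof.* Suppose not. For each $R$, consider the objective that the parity condition fails or that $R$-sparse states occur only finitely often. This is a Rabin condition. By (G1), the environment enforces it with a positional strategy $e_R$.

The arena is countable and finitely branching. Hence a subsequence of $(e_R)$ converges pointwise to a positional strategy $e$.

Play the strategy from the hypothesis against $e$. The play is winning and has finite rate, so it visits $R$-sparse states infinitely often for some $R$. One such state $s$ therefore recurs. Choose two visits to $s$ between which the least priority is the least one seen infinitely often, which is even.

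Repeat the part between these visits forever. The resulting play is consistent with $e$ and uses finitely many positions. It is thus consistent with $e_{R'}$ for some $R'\ge R$. But it satisfies the parity condition and visits the $R'$-sparse state $s$ infinitely often, contradicting the choice of $e_{R'}$. ∎

*Proof of Theorem 3.* Lemmas 4 and 2 give a winning strategy composed of finitely many plans. Hence $\rho<\infty$. Fix an integer $R>\rho$.

Any finite set $\mathcal M$ of plans defines a finite game on the sparse states. The controller chooses a plan of $\mathcal M$ rooted at the current state, and loses if there is none. The environment chooses a branch, which determines a cost, a priority, and the next state. Subdivide the moves so that each round uses a number of edges proportional to the duration of its branch. Mean cost is then a fixed rational multiple of the rate.

Let $\rho(\mathcal M)$ be the optimal rate in this game, subject to the parity condition. Its strategies are strategies in the arena, so $\rho\le\rho(\mathcal M)$.

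If $\rho<r<R$, some strategy wins at rate $r$, and Lemma 2 gives $\rho(\mathcal M_R)\le r$. Thus $\rho=\rho(\mathcal M_R)$. By (G3), this number is rational and is attained by a strategy composed of plans from $\mathcal M_R$. These plans contain finitely many block shapes, which gives the bound $w$. ∎

The model of least rate need not be periodic. For example, $\Box\Diamond_{(0,1)}p$ has least rate $1$, attained by successive gaps $1-2^{-k}$ for $k\ge1$. Every periodic model has a larger rate.

## 6 The Complexity of Average Variability

The proof of Theorem 3 does not compute $\mathcal M_R$ or $w$. For invariants, we can bound the size of the plans that are needed. Recall that words may be finite and that numbers are in binary.

**Theorem 5.** *Under the continuous semantics:*

1. *For invariants, $\mathit{AV}_{\rm sat}$ is 2NEXPTIME-complete and $\mathit{AV}_{\rm real}$ is 2EXPSPACE-complete. Hardness holds for $r=2$ and, in the second case, $v/V=2/1$.*
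2. *For general formulas, both problems are $\Sigma^0_1$-complete. Hardness holds for $r=1$ and for either of the forms $\Diamond_{=1}p\wedge\Box\psi$ and $\Box\Diamond p\wedge\Box\psi$, with $\psi$ bounded.*

*Proof.* Lemma 7 gives the upper bounds and Lemma 9 the lower bounds. ∎

### 6.1 Upper Bounds

Let $\phi=\Box\psi$ be an invariant. Let $q$ be the denominator of $r$, and let $R>r$ be an integer. We now ignore $\mathcal D$ and regard plans as rooted at sparse block shapes. Let $S$ be the set of these shapes, and put $B=RH|S|$.

A plan is *safe* if $\psi$ holds throughout the first block of every consecutive pair along its branches, starting with the block at its root. The *weight* of a branch is $c-rd$. By (2), it is at least $-RH$.

A *certificate* consists of a nonempty set $U\subseteq S$, a function $E:U\to[0,B]\cap\frac1q\mathbb Z$, and a safe plan $\pi_s$ rooted at each $s\in U$. Every branch of $\pi_s$ must end at some $s'\in U$ and satisfy
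$$c-rd+E(s')\le E(s). \tag{4}$$
The set $U$ need not contain the empty block.

**Lemma 6.** *The controller wins $\Box\psi$ at rate $r$ iff a certificate exists.*

*Proof.* Suppose the controller wins at rate $r$. By Lemma 2, it does so with a strategy composed of finitely many plans. Keep those that it uses at some point after completing its first plan. They are all safe, and each of their branches ends at the root of another such plan.

These plans define a finite game on shapes, with branch weights as costs. Durations are bounded, and the rate does not depend on any finite prefix. So from some shape the controller can keep the mean weight at most $0$. By (G2), it can do so by fixing one plan $\pi_s$ for each shape $s$.

Form a graph with an edge for each branch of these fixed plans. Every reachable cycle has weight at most $0$. Let $U$ be a reachable strongly connected component that no edge leaves.

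Any walk in $U$ can be closed by a return path of fewer than $|S|$ edges. The return path has weight at least $-B$, so the walk has weight at most $B$. Let $E(s)$ be the largest weight of a walk from $s$, including the empty walk. Then $E(s)$ is a multiple of $1/q$ in $[0,B]$, and (4) holds.

Conversely, take a certificate. The controller starts a virtual play at some $s\in U$ and follows the certificate's plans. It first plays one virtual block against a silent environment. It identifies the end of this block with actual time $0$, and from then on the virtual play copies the actual one. The silent block has length $H\ge V$, so every legal actual input is legal in the virtual play.

All the plans are safe, so $\psi$ holds throughout the virtual play. The truth of $\psi$ at $t>0$ depends only on events at times at least $t$. Hence the actual play satisfies $\Box\psi$. By (4), any sequence of consecutive branches has total weight at most $B$. There are finitely many plans, so the rate is at most $r$. ∎

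**Lemma 7.** *The upper bounds of Theorem 5 hold.*

*Proof.* Take $R=\lfloor r\rfloor+1$.

**Invariants.** The numbers $R,H,v,q$ are at most exponential in the input size. By (1), $|S|$ and $B$ are at most doubly exponential.

Consider a branch of a plan in a certificate. Its weight is at most $B$. A non-sparse block with $k$ output events contributes $k-rH>k/2$ to this weight. The final block contributes at least $-RH$ and has at most $2RH$ output events. Therefore
$$c\le 2B+4RH. \tag{5}$$
Each block but the last has an output event, so the branch has at most $c+1$ blocks. Each block has at most $vH$ input events. The number of stops in a block is at most $H$ times the number of fractional parts in use. So the branch has at most doubly exponentially many steps.

To decide $\mathit{AV}_{\rm real}$, enumerate the pairs $(U,E)$. For each $s\in U$, decide whether a suitable $\pi_s$ exists by depth-first evaluation of the game tree, cut off at this number of steps. Safety is checked by Lemma 1. The procedure uses doubly exponential space.

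Without inputs, a plan has a single branch. A whole certificate then has doubly exponential size, and can be guessed and checked in doubly exponential time.

**General formulas.** Enumerate the finite sets $\mathcal M$ of plans, compute $\rho(\mathcal M)$ by (G3), and accept if it is at most $r$. Acceptance yields a strategy winning at rate $r$. Conversely, if such a strategy exists, then by Lemma 2 the procedure accepts no later than at $\mathcal M_R$. ∎

### 6.2 Lower Bounds

An invariant cannot prescribe how a behavior begins, so it cannot directly start a machine in its initial configuration. We use timers to force infinitely many fresh starts. Between computations, a long idle phase lowers the average.

Let $M$ be a one-tape alternating Turing machine, $z$ an input, and $L\ge2$ an integer. We assume that the initial state is existential and that each non-accepting configuration has two successors, selected by a bit. We also assume that $M$ starts on its first cell, never moves left of it, and rejects by running forever.

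A *symbol* consists of a tape letter, an optional timer mark, and an optional *head*, which is a state of $M$ together with a choice bit. There is one input proposition $\mathit{in}$. The formula $\psi$ is the conjunction of three groups of rules.

**Rows.** Each output event is either a *header*, denoted $\#$, or a *cell* carrying exactly one symbol. Each header is either $\mathit{idle}$ or $\mathit{run}$. Some idle headers are labeled $\mathit{start}$, and some run headers are labeled $\mathit{init}$. We require
$$\Diamond_{(0,1]}\#,\qquad \#\Rightarrow(\neg\#\ \mathsf U_{=1}\ \#),\qquad \mathit{idle}\Rightarrow\Box_{(0,1)}\neg\mathit{cell}.$$
Headers are thus one time unit apart. A *row* is a header together with the open unit interval after it.

**Computing.**

1. A run row has at least one cell, and its last cell is unmarked.
2. The cells of an init row are unmarked. They spell the initial configuration on $z$, with any number of trailing blanks and either choice bit.
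3. A run row containing an accepting head is followed by a start header.
4. Every other run row is followed by a run row that is not init, and its header satisfies $\Box_{(0,1)}(\mathit{cell}\Leftrightarrow\Diamond_{=1}\mathit{cell})$. The new symbols follow the transition selected by the old head's bit. A new cell is marked iff it is the first cell or its old left neighbor was marked.
5. In rule 4, the bit of a new existential head is free. The bit of a new universal head is $1$ iff $\Diamond_{(0,1)}\mathit{in}$ holds at the old header.

These rules are bounded formulas. To write them, let $\mathit{out}$ be the disjunction of the outputs and put $\mathsf N\chi=\neg\mathit{out}\ \mathsf U_{(0,1]}\,(\mathit{out}\wedge\chi)$. For example, the symbol update in rule 4 asserts, at the header and throughout the row,
$$a\wedge\mathsf N(b\wedge\mathsf N c)\ \Rightarrow\ \mathsf N\Diamond_{=1}\textstyle\bigvee\delta(a,b,c).$$
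Here $b$ ranges over symbols, $a$ and $c$ range over symbols and $\#$, and $\delta(a,b,c)$ is the set of permitted new middle symbols.

**Idling.** Idle headers carry two flags, $\mathit{bit}$ and $\mathit{carry}$. With $\oplus$ for exclusive or, we require:
$$
\begin{aligned}
&\mathit{idle}\Rightarrow\Diamond_{(0,L]}(\mathit{start}\vee\mathit{init}),\\
&\mathit{start}\Rightarrow\mathit{carry}\wedge\Box_{(0,L)}(\neg\mathit{start}\wedge\neg\mathit{run})\wedge\Diamond_{=L}(\mathit{start}\vee\mathit{init}),\\
&\mathit{idle}\wedge\Diamond_{=1}(\mathit{idle}\wedge\neg\mathit{start})\Rightarrow\bigl((\Diamond_{=1}\mathit{carry})\Leftrightarrow(\mathit{carry}\wedge\mathit{bit})\bigr),\\
&\mathit{idle}\wedge(\Diamond_{=1}\mathit{start})\Rightarrow\neg(\mathit{carry}\wedge\mathit{bit}),\\
&\mathit{idle}\wedge(\neg\Diamond_{(0,L]}\mathit{init})\Rightarrow\bigl((\Diamond_{=L}\mathit{bit})\Leftrightarrow(\mathit{bit}\oplus\mathit{carry})\bigr).
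\end{aligned}
$$
A start header thus begins a round of $L$ idle rows holding an $L$-bit number, least significant bit first. The round is followed either by an init row or by a round holding the next number. Overflow is forbidden.

The size of $\psi$ is polynomial in $|M|$, $|z|$, and $\log L$. If $M$ has no universal states, we drop $\mathit{in}$, and realizability becomes satisfiability.

**Lemma 8.** *Let $v/V=2/1$. If the controller has a winning strategy for $\Box\psi$, then $M$ accepts $z$. If $M$ accepts $z$ within $T\ge|z|$ steps, the controller wins at rate $1+(T+1)^2/2^L$.*

*Proof.* We first show that every model has infinitely many init rows. Take any run row, with $m$ cells. After $k\le m$ applications of rule 4, the first $k$ cells are marked. By rule 1, a row with an accepting head must therefore appear after fewer than $m$ applications, and a start header follows it. An idle header is followed within $L$ time units by a start or an init header. After a start header, the counter cannot increase forever, so an init header occurs.

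From an init row onward, the rows describe a computation of $M$ on $z$. The head stays within the $m$ cells, since the computation has fewer than $m$ steps.

Suppose $M$ does not accept $z$. The environment stays silent until the first init header. In each run row from then on, it waits until the head cell appears, which determines the next configuration. If that configuration is universal, the environment selects a successor from which $M$ does not accept. It does so by issuing, or not issuing, one input before the next header.

This uses at most one input in the interior of each row, and so respects the bound $2/1$. If the controller obeys the rules, no accepting head appears, which is impossible in a model. Hence no strategy is winning.

Now suppose $M$ accepts within $T$ steps. The controller uses $T+1$ equally spaced cells and follows the accepting choices of $M$. The inputs needed for rule 5 are known before the new row begins. After acceptance, it idles through all $2^L$ counter values and starts again. Apart from one header per time unit, each repetition uses at most $(T+1)^2$ output events and lasts at least $2^L$ time units. ∎

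**Lemma 9.** *The lower bounds of Theorem 5 hold.*

*Proof.* Suppose that whenever $M$ accepts $z$, it does so within $T=2^{2^{k}}\ge|z|$ steps, where $k$ is a polynomial in $|z|$. Take $L=2^{k+2}$, so that $(T+1)^2\le2^L$. By Lemma 8, the controller wins at rate $2$ iff $M$ accepts $z$. Nondeterministic machines give 2NEXPTIME-hardness of $\mathit{AV}_{\rm sat}$. Alternating machines give 2EXPSPACE-hardness of $\mathit{AV}_{\rm real}$, because alternating doubly exponential time equals 2EXPSPACE [8].

For part 2, let $M$ be any deterministic machine, and let $\psi'$ be $\psi$ without the Idling rules. A model of $\Box\psi'$ that contains an init row contains an accepting computation on $z$. Conversely, if $M$ accepts $z$, begin its computation at time $1$ and repeat it after idle stretches of increasing length. This word has rate $1$. It satisfies $\Box\psi'$, $\Diamond_{=1}\mathit{init}$, and $\Box\Diamond\mathit{init}$. ∎

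### 6.3 Optimal Rates and Peaks

**Corollary 10.** *For invariants under the continuous semantics:*

1. *The optimal rate $\rho$ can be computed whenever it is finite.*
2. *Satisfiability without a rate bound is undecidable, and so is finiteness of $\rho$.*
3. *If the controller wins at a given rational rate $r$, it does so with variability bounded by $w/1$, where $w$ is doubly exponential in the size of the instance. A doubly exponential $w$ can be necessary, even without inputs and with $r=2$.*

*Proof.* For part 1, test $r=0,1,2,\dots$ until the answer is yes. This gives an integer $R>\rho$. By Theorem 3 and Lemma 6, there is a certificate for $r=\rho$.

In the graph of its branches, some simple cycle has a ratio of cost to duration equal to $\rho$. Otherwise all these ratios would be smaller, and the same plans would win at a smaller rate. By (5), the duration of this cycle has a computable bound, and hence so does the denominator of $\rho$. It remains to test finitely many fractions.

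For part 2, apply Lemma 8 to an arbitrary deterministic machine with $L=2$. Both properties are then equivalent to acceptance of $z$.

The upper bound in part 3 follows from (5). For the lower bound, take a deterministic $M$ that accepts $1^n$ after between $2^{2^n}$ and $2^{2^{n+O(1)}}$ steps, and choose $L$ as in Lemma 9. The invariant has size polynomial in $n$ and has a model of rate at most $2$. Every model contains an init row with more than $2^{2^n}$ cells. ∎

## 7 Discussion: Other MTL Semantics

**Infinite words.** One often requires infinitely many events, as in [14]. This is expressed by $\Box\Diamond\bigvee\mathcal P$, so Theorem 3 covers that convention. It is a recurrence condition, however, and we do not claim the upper bounds for invariants under it. The convention makes no difference for an invariant that requires some event within every window of a fixed length.

**Pointwise semantics.** Here formulas are evaluated only at events. The witness of an until must be an event, and its left argument must hold at the events strictly in between. A word satisfies a formula if its first event does. Satisfiability over infinite words is undecidable [22]. A rate bound restores decidability for the whole logic, including initial and recurrence conditions.

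**Theorem 11.** *Given an MTL formula $\phi$ without inputs and a rational $r\ge0$, it is decidable whether some infinite timed word of rate at most $r$ satisfies $\phi$ under the pointwise semantics.*

*Proof.* We use the following result of Ouaknine and Worrell [23]: it is decidable whether a timed automaton accepts a finite timed word that satisfies a given MTL formula under the pointwise semantics.

**A graph of blocks.** For $c\ge1$, the pointwise semantics gives
$$\phi_1\mathsf U_{>c}\phi_2\equiv(\phi_1\mathsf U\phi_2)\wedge\Box_{(0,c]}\bigl(\phi_1\wedge(\phi_1\mathsf U\phi_2)\bigr),$$
and the same holds for $\mathsf U_{\ge c}$ with $\Box_{(0,c)}$. So we may again assume that every until is bounded or untimed.

Annotate events with a proposition $p_\chi$ for each subformula $\chi$. An annotated word is a correctly annotated model iff two conditions hold:

- Its label sequence is accepted by a Büchi automaton $\mathcal B$. This automaton checks atoms, Boolean operators, untimed untils, and $p_\phi$ at the first event.
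- Every event satisfies the conjunction $\theta$ of the formulas $p_\chi\Leftrightarrow(p_{\chi_1}\mathsf U_Jp_{\chi_2})$, taken over the subformulas $\chi=\chi_1\mathsf U_J\chi_2$ with $J$ bounded.

Let $H\ge1$ bound the constants of $\theta$, and let $R=\lfloor r\rfloor+1$. A vertex is a pair $(s,b)$ of an annotated block shape and a state of $\mathcal B$. An edge from $(s,b)$ to $(s',b')$ consists of:

- a shape of two consecutive blocks, of shapes $s$ and $s'$, with $\theta$ true at all events of the first;
- a run of $\mathcal B$ from $b$ to $b'$ on the labels of $s'$.

The edge is *accepting* if some transition of this run enters an accepting state. Its *weight* is the number of events in $s'$ minus $rH$. The initial vertex has the empty block and the initial state of $\mathcal B$.

Every model gives a path from the initial vertex with infinitely many accepting edges. Conversely, every such path gives a model: retime each successive pair so that its first block matches the block already constructed.

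**A finite criterion.** Let $N$ be the number of vertices whose block is $R$-sparse. Call a nonempty closed walk *elementary* if it starts at a sparse vertex and enters no sparse vertex twice. We claim that a model of rate at most $r$ exists iff some reachable sparse vertex lies on both

- a closed walk containing an accepting edge, and
- an elementary walk of weight at most $0$.

Given such a vertex, go to it. Then, for $k=1,2,\dots$, follow the first walk once and the second $k$ times. The resulting model has rate at most $r$.

Conversely, the path of a model of rate at most $r$ visits sparse vertices infinitely often. After some point, it visits only sparse vertices that recur. Each of these lies on a closed walk containing an accepting edge. Suppose that all elementary walks through them have positive weight.

Let $q$ be the denominator of $r$. Such a walk, with $\ell$ edges, has weight $W\ge1/q$. At most $N$ of its edges enter sparse vertices, and each of those has weight at least $-RH$. Every other edge has weight at least $1$. Hence
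$$\ell\le W+N(1+RH)\le W\bigl(1+qN(1+RH)\bigr).$$
Thus $W\ge\varepsilon\ell$ for a fixed $\varepsilon>0$. Between any two sufficiently late visits to a recurring sparse vertex, the path decomposes into such elementary walks. Its rate is therefore at least $r+\varepsilon/H$, a contradiction.

**Deciding the criterion.** In an elementary walk of weight at most $0$, the non-sparse blocks hold at most $2RHN$ events in total, by the calculation used for (5). There are finitely many such walks, and they can be listed.

It remains to decide whether there is a nonempty walk between given sparse vertices $(s,b)$ and $(s',b')$, optionally containing an accepting edge. Represent a walk by the finite word formed by its blocks. Add a proposition $\mathit{tick}$ at every block boundary, and mark the events of the last block.

A timed automaton can check the ticks, the marks, strict monotonicity, and the required run of $\mathcal B$ on the blocks after the first. It can also check that the first and last blocks have shapes $s$ and $s'$. One clock per event of these shapes and one for the block boundary suffice, because a shape is determined by its labels and by comparisons of time differences with integers.

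An MTL formula can require $\theta$ at every unmarked annotated event, with its untils skipping events that carry no annotation. The constants of $\theta$ are at most $H$, so the finite word contains all events on which these requirements depend. The result of [23] now decides whether the walk exists. ∎

## 8 Conclusions

For future-time MTL, a finite average rate justifies restricting attention to bounded variability. This holds when searching for a model, and when searching for a controller against an environment of bounded variability. The restriction preserves the optimal rate.

The peak that is needed cannot be bounded computably for general formulas under the continuous semantics. For invariants at a given rate it is at most doubly exponential, which leads to decision procedures of optimal complexity. It remains open which larger classes of specifications, short of allowing arbitrary initial or recurrence conditions, retain a computable bound.
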